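\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Ptychography with a Fluctuating Mask: Uniqueness \& Optimal Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ptychography is analyzed in the continuum for an unknown object, unknown scan positions and an unknown mask that changes from shot to shot inside an unknown space of dimension $r$.

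To a scan of $Q$ positions is attached a geometric number $\ell$, its load. If $Q<r+\ell$, the object is not determined even when the positions are given. Suppose instead that $Q$ exceeds $r+\ell$ by a constant fixed by the surroundings of one well-covered block. It is proved that, for almost every such connected scan and for generic masks and objects, the true experiment is the unique smallest explanation of the diffraction patterns. The object, all the masks, all the positions and $r$ itself are thus determined up to the inherent ambiguities.

In particular, a perturbed raster scan with just over $50\%$ overlap tolerates about $3Q/4$ linearly independent masks, and a region that $N$ apertures can cover is determined by $N+r+18$ patterns. For a fixed mask this solves the optimal scan problem up to an additive constant.
\end{abstract}

\maketitle

\section{Introduction}

In ptychography a localized illumination, called the mask or probe, is moved across an extended object, and a far-field intensity is recorded at every stop. Since \cite{Thibault,ePIE} it has been customary to reconstruct the mask together with the object. The usual account of why this works rests on two premises: the mask is the same in every shot, and its positions are known.

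Both premises fail in practice, since sources fluctuate and stages drift. The standard remedy for an unstable source is orthogonal probe relaxation \cite{OPR}, which gives every shot its own mask and asks only that the masks span a space of low dimension. (This differs from partial coherence \cite{mixed}, where every shot sees the same incoherent mixture.) Positions are routinely refined from the data \cite{GF,anneal}. A recent experiment, which uses an additional modulator, dispenses with both premises \cite{Liu}. Every such relaxation improves the fit to the data, so one needs to know how far it can be taken before a perfect fit ceases to identify the object.

The published uniqueness theory that we know of keeps both premises. Fannjiang and Chen \cite{FC} prove uniqueness on a pixel grid for a class of scans that includes perturbed raster scans with more than $50\%$ overlap. They assume a random mask whose phase is known to within $\pi/2$. The ambiguities of the regular raster scan are classified in \cite{raster}, and generic uniqueness for one-dimensional regular scans is proved in \cite{BEE,BCE}. Reconstruction with a known mask and unknown random positions is studied numerically in \cite{Welker}, where uniqueness is listed as an open problem.

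Our starting point is a pair of observations near the end of \cite{FC}. The first is an obstruction, the \emph{singly covered invariant region}: a part of the mask which in every shot falls on object points seen by no other shot. The second is the question, left open there, of the least number of diffraction patterns that gives uniqueness. We show that this obstruction is the extreme case of a quantitative one. Up to an additive constant, the quantitative obstruction decides how much the mask may fluctuate, whether or not the positions are known. The answer to the question follows.

\subsection{Inherent ambiguities}

We write $|\cdot|$ for area, $\#$ for cardinality, $[Q]=\{1,\dots,Q\}$, and $\tilde u(x)=\overline{u(-x)}$ for the twin image of $u$.

The aperture $W\subset\R^2$ is a known bounded open convex set. If it has a center of symmetry, we place that center at the origin. A scan is a set $T=\{t_1,\dots,t_Q\}$ of $Q\ge2$ distinct points of $\R^2$. Its \emph{blocks} are the sets $W+t_j$, and their union $\Omega$ is the \emph{field of view}. The object $f$ is bounded, measurable and nonzero a.e.\ on $\Omega$. The mask in shot $j$ is
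\begin{equation}\label{modes}
\mu_j=\sum_{a=1}^r c_{ja}\phi_a ,
\end{equation}
where the \emph{modes} $\phi_a\in L^2(W)$ are linearly independent and the matrix $(c_{ja})$ has rank $r$. A fixed mask is the case $r=1$, $c_{j1}=1$. The data are the Fourier moduli $|\hat\psi_j|$ of the exit waves
\[
\psi_j(w)=\mu_j(w)f(w+t_j),\qquad w\in W,
\]
extended by zero.

An \emph{estimate} consists of measurable masks $\nu_1,\dots,\nu_Q$ vanishing outside $W$, a measurable object $g$ and arbitrary positions $s_1,\dots,s_Q$, such that $\nu_j\,g(\cdot+s_j)$ is in $L^2$ and has the same Fourier modulus as $\psi_j$ for every $j$. For any $C\neq0$, $\zeta\in\C^2$, $b\in\R^2$ and $\theta_j\in\R$, an estimate is given by
\begin{equation}\label{inherent}
s_j=t_j+b,\qquad g(x+b)=Ce^{\zeta\cdot x}f(x),\qquad
\nu_j(w)=C^{-1}e^{\im\theta_j}e^{-\zeta\cdot(w+t_j)}\mu_j(w).
\end{equation}
If $W=-W$, one may also pass from $(\nu_j,g,s_j)$ to the global twin $(\tilde\nu_j,\tilde g,-s_j)$. We call these the \emph{inherent ambiguities}. When the true and estimated masks are both fixed and the scan is not collinear, $\zeta$ must be imaginary, and \eqref{inherent} reduces to a translation together with the scaling and affine phase ambiguities of \cite{FC}.

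Any data also have two useless explanations. One puts everything into the masks ($g=1$, $s_j=0$, $\nu_j=\psi_j$). The other puts everything into the object (a flat mask and disjoint blocks). Some economy must therefore be demanded. We define the \emph{size} of an estimate to be the total area on which it has unknown functions:
\[
\Sigma'=r'|W|+|\Omega'|,\qquad r'=\dim\operatorname{span}\{\nu_j\},\quad \Omega'=\bigcup_j(W+s_j).
\]
The true size is $\Sigma=r|W|+|\Omega|$, and the inherent ambiguities preserve it. The two useless explanations have size $(Q+1)|W|$.

\subsection{Contributions}

An object point $x\in\Omega$ is \emph{seen through} those mask points $x-t_j$ that lie in $W$. For measurable $A\subset W$, let $\Omega_A$ be the set of points of $\Omega$ seen only through points of $A$. The \emph{load} of the scan is
\begin{equation}\label{load}
\ell=\sup_{|A|>0}\frac{|\Omega_A|}{|A|}.
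\end{equation}
It lies between $|\Omega|/|W|$ and $Q$. A singly covered invariant region is a set $A$ whose ratio equals $Q$.

We need substantial overlap at one place only. A block is a \emph{hub of order $q$} if there are $q$ other blocks such that every point of its closure lies in at least two of them. For a perturbed raster scan with more than $50\%$ overlap, $q$ does not grow with the number of shots.

To exclude grid pathologies, let $\Gamma_T$ be the group generated by $T-T$, and call the scan \emph{irregular} if
\begin{itemize}
\item[(S1)] the vectors $t_2-t_1,\dots,t_Q-t_1$ are linearly independent over $\mathbb Q$;
\item[(S2)] every line through the origin meets $\Gamma_T$ in a cyclic group, which is trivial if the line is parallel to a segment contained in $\partial W$.
\end{itemize}
These conditions remove countably many proper algebraic subsets of $\R^{2Q}$. So any nominal scan, such as a raster or a Fermat spiral, is almost surely irregular once its positions carry random errors with a joint density.

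Our main results, Theorems \ref{thm:neg} and \ref{thm:main}, may be summarized as follows.

\begin{quote}\em
If $Q<r+\ell$, the object is not determined, even when the positions and the coefficients $c_{ja}$ are known.

If $Q>r+\ell+q+1$ and the scan is irregular, with a connected field of view and a hub of order $q$, then for generic masks and objects there is only one estimate of least size, up to the inherent ambiguities. It is the true one.
\end{quote}

No prior is placed on the phases, the coefficients, the number of modes or the positions of the estimate. Nor is the estimate required to be smooth or generic, or to have overlapping blocks. For $r=1$ the results locate the least number of patterns to within $19$ (Theorem \ref{thm:opt}). With a square aperture and a large object, that number is about a quarter of what a raster scan with $50\%$ overlap uses. Our model is continuous and our object generic, whereas \cite{FC} treats a given pixelated object, so the theorems there are not formally special cases of ours.

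The proof restricts the exit waves to large finite sets of mask points, compares tangent spaces there, and averages, which turns dimensions into areas. Generic rank arguments of this kind are familiar from matrix completion \cite{SC}, and identifiability with a known subspace has been studied for blind calibration \cite{LLB}. Our rank bound is in the spirit of Lov\'asz's formulas for generic flats \cite{Lovasz}. The averaging is borrowed from the theories of cost and of $L^2$-Betti numbers \cite{Levitt,DM}.

Section \ref{sec:coded} states the genericity assumptions and deduces local uniqueness. Section \ref{sec:over} constructs the ambiguities of overloaded scans. Section \ref{sec:drift} solves the phase drift equation, and Section \ref{sec:count} contains the dimension count. Global uniqueness is proved in Section \ref{sec:global} and applied to particular scans in Section \ref{sec:opt}. Section \ref{sec:con} discusses what remains open. The genericity of the assumptions is proved in Appendix \ref{app}.

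\section{Coded diffraction patterns and local uniqueness}\label{sec:coded}

The \emph{trivial associates} of $\psi$ are the unimodular multiples of the translates of $\psi$ and of $\tilde\psi$. We call $\psi$ \emph{determined} if every compactly supported $L^2$ function with the same Fourier modulus is a trivial associate of $\psi$. Our assumptions on the true experiment are the following.

\begin{itemize}
\item[(A1)] Every $r\times r$ minor of $(c_{ja})$ is nonzero. That is, any $r$ of the masks are linearly independent.
\item[(A2)] Every exit wave $\psi_j$ is determined.
\item[(A3)] Let $u_1,\dots,u_n$ be drawn from the list $\phi_1,\dots,\phi_r,f,\tilde\phi_1,\dots,\tilde\phi_r,\tilde f$, and let $a_1,\dots,a_n\in\R^2$ be shifts such that repeated entries of the list receive different shifts. Then for every nonzero polynomial $P$,
\[
P\big(u_1(x+a_1),\dots,u_n(x+a_n)\big)\ne0
\]
for almost every $x$ at which all the terms are defined. The domains are $W$, $\Omega$ and their reflections.
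\end{itemize}

Assumption (A1) holds for a fixed mask, and it holds almost surely for random coefficients with a joint density. The other two are generic in the sense of Baire, in every finite smoothness class.

\begin{prop}\label{prop:gen}
Fix an integer $k\ge0$. Let $X$ be either $L^2(W)$ or the closure of $C_c^\infty(W)$ in the $C^k$ norm. Let $Y$ be the set of zero-free $C^k$ functions on a closed disc containing $\Omega$. For every scan and every coefficient matrix satisfying {\rm(A1)}, assumptions {\rm(A2)} and {\rm(A3)} hold for a residual set of $(\phi_1,\dots,\phi_r,f)\in X^r\times Y$.
\end{prop}

The proof is in Appendix \ref{app}.

\begin{lem}\label{lem:local}
Assume {\rm(A1)--(A3)}. For every estimate there is a set $J\subset[Q]$, empty unless $W=-W$, such that after multiplying each $\nu_j$ by a unimodular constant,
\begin{equation}\label{local}
\nu_j(w)g(w+s_j)=
\begin{cases}
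\mu_j(w)f(w+t_j),& j\notin J,\\
\tilde\mu_j(w)\tilde f(w-t_j),& j\in J,
\end{cases}
\qquad\text{for a.e. }w\in W.
\end{equation}
\end{lem}

\begin{proof}
By (A1) and (A3), $\psi_j\ne0$ a.e.\ in $W$. By (A2), the estimated exit wave is a trivial associate of $\psi_j$, so it is nonzero a.e.\ on some $\pm W+b$. It vanishes outside $W$, so comparison of areas gives $\pm W+b=W$. This forces $b=0$, and the minus sign requires $W=-W$.
\end{proof}

From now on $V\subset\C^Q$ is the column space of $(c_{ja})$. Then \eqref{modes} says that the vector $\mu(w)=(\mu_j(w))_j$ lies in $V$ for every $w$. In the same way $\nu(w)$ lies, for a.e.\ $w$, in a subspace $V'$ of dimension $r'$.

\section{Ambiguities of overloaded scans}\label{sec:over}

We first describe the averaging used throughout. Let $\Gamma\cong\Z^n$ be a finitely generated subgroup of $\R^2$ containing $T$, and let $\Lambda=-\Lambda\subset\Gamma$ correspond to the cube $[-L,L]^n$. The symbol $o(1)$ refers to $L\to\infty$. For a function $N(x)$ on $\R^2$ put $\av{N}=(\#\Lambda)^{-1}\int N(x)\,dx$. For every bounded measurable $B$,
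\begin{equation}\label{avg}
\av{\#\big(B\cap(x+\Lambda)\big)}=|B|.
\end{equation}
If $\Lambda$ is replaced inside the brackets by the union or the intersection of finitely many fixed $\Gamma$-translates of $\Lambda$, the result is $|B|+o(1)$. We call $x$ \emph{regular} if $x+\Gamma$ misses $\partial W$. Almost every $x$ is regular.

\begin{thm}\label{thm:neg}
Suppose $Q<r+\ell$. Then for all masks of the form \eqref{modes} there is a function $h$ with $|h-1|\le1/2$, different from $1$ on a set of positive but arbitrarily small area, such that
\[
g=f/h,\qquad \nu_j=\mu_j\,h(\cdot+t_j),\qquad s_j=t_j
\]
is an estimate with $\nu(w)\in V$ for all $w$. It has size at most $\Sigma$ and does not arise from the inherent ambiguities. If the modes are $C^k$, then $h$ can be taken $C^k$.
\end{thm}

\begin{proof}
Choose $A$ with $|\Omega_A|>(Q-r)|A|$. By \eqref{avg}, for large $L$ there is a regular $x$ for which the finite sets
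\[
\Xi=\Omega_A\cap(x+\Lambda),\qquad A_0=A\cap(x+\Lambda-T)
\]
satisfy $\#\Xi>(Q-r)\#A_0$. The points of $\Xi$ are seen only through $A_0$. By regularity, the points of $\Xi+y$ are seen only through $A_0+y$ for all $y$ in a small disc. We take the disc so small that the sets $\Xi+y$ are pairwise disjoint.

For a function $\eta$ supported on $\Xi+y$, consider the conditions
\begin{equation}\label{lin}
\big(\mu_j(w)\eta(w+t_j)\big)_j\in V,\qquad w\in W.
\end{equation}
They are void unless $w\in A_0+y$. So they form $(Q-r)\#A_0$ homogeneous linear equations in $\#\Xi$ unknowns. On some set of $y$ of positive area the rank of this system is constant and a fixed minor of that order is nonzero. There Cramer's rule gives a nonzero solution $\eta_y$, measurable in $y$. If the modes are $C^k$, the set can be taken open and $\eta_y$ is $C^k$ in $y$.

Multiply $\eta_y$ by a small cutoff in $y$ and assemble the results into one function $\eta$. It satisfies \eqref{lin} by linearity, so $h=1+\eta$ has the stated properties. The exit waves are unchanged, and $h$ is not an exponential.
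\end{proof}

The load is easy to bound in practice.

\begin{lem}\label{lem:load}
Let $n(x)$ be the number of blocks containing $x$. Then
\[
\frac{|\Omega|}{|W|}\le\ell\le\sup_{w\in W}\sum_j\frac1{n(w+t_j)} .
\]
Moreover, if $N$ of the blocks already cover $\Omega$, then $\ell\le N$.
\end{lem}

\begin{proof}
Taking $A=W$ gives the lower bound. The upper bound follows from
\[
|\Omega_A|=\sum_j\int_{\Omega_A\cap(W+t_j)}\frac{dx}{n(x)}\le\int_A\sum_j\frac{dw}{n(w+t_j)}.
\]
Finally, $\Omega_A$ is contained in the union of the $N$ corresponding sets $A+t_j$.
\end{proof}

\section{Phase drift equation}\label{sec:drift}

In Sections \ref{sec:drift}--\ref{sec:global} the scan is irregular and $\Omega$ is connected. Block $1$ is a hub, covered twice by the blocks with indices in a set $K\not\ni1$, where $\#K=q$. In particular $q\ge2$ and $Q\ge3$.

The \emph{move} $(i,j)$ takes a mask point $w$ to $w+t_i-t_j$. When both points are in $W$, they see the same object point in shots $i$ and $j$ respectively. A \emph{word} is a finite sequence of moves, and its \emph{displacement} is the resulting translation. A word is \emph{admissible} at $w\in W$ if, started at $w$, it never leaves $W$. The set of such $w$ is open. A \emph{recurrent family} on a nonempty open set $B$ is a sequence of words, all admissible throughout $B$, whose displacements are nonzero and tend to $0$.

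\begin{lem}\label{lem:rec}
Every $w_0\in W$ is the center of a disc that carries a recurrent family.
\end{lem}

\begin{proof}
By compactness of the closed hub, there is $\rho>0$ such that for every $w\in\overline W$ some move $(1,j)$, $j\in K$, takes $w$ to the center of a disc of radius $\rho$ inside $W$. Decrease $\rho$ so that the disc of radius $\rho$ about $w_0$ is also inside $W$.

Iterating such moves gives points $w_0,w_1,w_2,\dots$, which are distinct by (S1). Hence there are $n<n'$ for which $\gamma=w_{n'}-w_n\neq 0$ is as small as we like. Perform the first $n'$ moves, and then undo the first $n$ moves in reverse order. This word has displacement $\gamma$. If $|\gamma|<\rho/2$, it is admissible on the disc of radius $\rho/2$ about $w_0$.
\end{proof}

Equation \eqref{drift} below is the multiplicative form of the phase drift equation of \cite{FC}.

\begin{prop}\label{prop:drift}
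Let $h$ and $a$ be measurable and nonzero a.e.\ on $\Omega$ and $W$ respectively. Suppose that for some constants $D_j\ne0$,
\begin{equation}\label{drift}
h(w+t_j)=D_j\,a(w)\qquad\text{for a.e. }w\in W\text{ and all }j.
\end{equation}
Then $h(x)=Ce^{\zeta\cdot x}$ a.e.\ in $\Omega$, for some $C\ne0$ and $\zeta\in\C^2$.
\end{prop}

\begin{proof}
The move $(i,j)$ multiplies $a$ by $D_i/D_j$. So if a disc $B$ of radius $4\rho$ carries a recurrent family with displacements $\gamma_n$, then $a(\cdot+\gamma_n)/a$ is constant a.e.\ on $B$. Every tail of the sequence $(\gamma_n)$ contains two nonparallel vectors, since by (S2) a line meets $\Gamma_T$ in a discrete set.

Let $B'$ be the concentric disc of radius $\rho$, and let $|v|<\rho$. Choose nonparallel members $\gamma,\gamma'$ of the sequence, of length less than $\epsilon<\rho/2$. Following the edges of the cells of the lattice they generate, we can walk from $0$ to a point $v_\epsilon$ within $2\epsilon$ of $v$, while staying within $2\epsilon$ of the segment $[0,v]$. Hence $a(\cdot+v_\epsilon)/a$ is constant a.e.\ on $B'$.

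Translation is continuous in measure. Letting $\epsilon\to0$, we get $a(\cdot+v)=\chi(v)a$ a.e.\ on $B'$, with $\chi$ continuous and nonzero. Also $\chi(v+v')=\chi(v)\chi(v')$ for small $v,v'$, so $\chi(v)=e^{\zeta\cdot v}$ near $0$. By Fubini's theorem, $a$ is a.e.\ a multiple of $e^{\zeta\cdot w}$ near the center of $B$.

By Lemma \ref{lem:rec} and the connectedness of $W$, one such formula holds on all of $W$. Thus $h$ is a multiple of $e^{\zeta\cdot x}$ on each block. The multiples agree because $\Omega$ is connected.
\end{proof}

A linear version of this argument will detect wrong positions. For a function $y$ on $W\times[Q]$, the \emph{increment} of $y$ along the move $(i,j)$ from $w$ to $w'$ is $y(w',j)-y(w,i)$. Increments are added along words. A \emph{loop} is a word with displacement $0$ that is admissible somewhere. Functions of the form $a(w)+u(w+t_j)$ have zero increment around every loop.

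For $J\subset[Q]$ and $s=(s_1,\dots,s_Q)$, let $\cK_{J,s}$ be the space of all functions
\[
y(w,j)=1_J(j)\,v(w+s_j),\qquad v:\R^2\to\C .
\]

\begin{prop}\label{prop:loops}
There is a finite set $\cZ$ of loops, depending only on $W$ and $T$, with the following property. Suppose that every function in $\cK_{J,s}$ has zero increment around every loop of $\cZ$, at every admissible starting point.
\begin{itemize}
\item[(a)] If all $s_j=0$, then $J=\emptyset$ or $J=[Q]$.
\item[(b)] If $J=[Q]$, then either $s_j$ or $s_j-t_j$ is independent of $j$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $\zeta_0\in\R^2$ with $\zeta_0\cdot\gamma\ne0$ for all nonzero $\gamma\in\Gamma_T$, and put $e(w)=e^{\zeta_0\cdot w}$. We claim that if $y(w,j)=e(w)\beta_j$ has zero increment around all loops, then
\begin{equation}\label{two}
\beta\in\operatorname{span}\big\{\one,\ (e(t_j))_j\big\},\qquad \one=(1,\dots,1).
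\end{equation}

A word $\sigma$ with displacement $\gamma\ne0$, started at $w$, has increment $\alpha_\sigma\big(e(w+\gamma)-e(w)\big)$ for a constant $\alpha_\sigma$. Take words $\sigma,\sigma'$ far out in two recurrent families whose open sets share a point $w$. Then $\sigma\sigma'$ and $\sigma'\sigma$ are both admissible at $w$ and end at the same point. Equating their increments gives
\[
(\alpha_\sigma-\alpha_{\sigma'})\big(e(\gamma)-1\big)\big(e(\gamma')-1\big)=0 .
\]
So $\alpha_\sigma$ is eventually constant along each recurrent family. By Lemma \ref{lem:rec} and connectedness, the eventual value $\alpha$ is the same for all families. Subtracting $\alpha\one$ from $\beta$, we may assume $\alpha=0$.

Suppose blocks $i$ and $j$ overlap, so that the move $(i,j)$ takes some $w\in W$ to some $w'\in W$. Perform this move, then a word of a recurrent family at $w'$, and then the move $(j,i)$. After discarding finitely many terms, this gives a recurrent family near $w$. Its increments at $w$ are eventually
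\[
\big(e(w)-e(w+\gamma)\big)\big(e(t_i-t_j)\beta_j-\beta_i\big),
\]
and they must vanish. Thus $\beta_i/e(t_i)=\beta_j/e(t_j)$. Since $\Omega$ is connected, \eqref{two} follows.

We can therefore choose $Q-2$ loops that impose independent linear conditions on $\beta$. Let $\cZ$ consist of these. For $\zeta$ near $\zeta_0$ the corresponding conditions remain independent, so their solution space is spanned by $\one$ and $(e^{\zeta\cdot t_j})_j$. Taking $v(x)=e^{\zeta\cdot x}$ in the hypothesis, we find that $\big(1_J(j)e^{\zeta\cdot s_j}\big)_j$ lies in this span.

For $\zeta=\zeta_0$, a nonconstant vector in the span has $Q\ge3$ distinct entries. This proves (a).

In case (b), all $3\times3$ minors formed from the vectors $\one$, $(e^{\zeta\cdot t_j})_j$, $(e^{\zeta\cdot s_j})_j$ vanish for $\zeta$ in an open set. Distinct exponentials are linearly independent, so for distinct $i,j,k$ we have the equality of multisets
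\[
\{t_i+s_j,\ t_j+s_k,\ t_k+s_i\}=\{t_j+s_i,\ t_k+s_j,\ t_i+s_k\}.
\]
If $s_i,s_j,s_k$ are distinct, the terms can only match in the order written, and $s-t$ is constant on the triple. If, say, $s_j=s_k$, cancel $t_i+s_j$ against $t_i+s_k$. Then $t_j+s_k$ must equal $t_j+s_i$, and $s$ is constant on the triple. Two triples that share a pair of indices are of the same kind, because the $t_j$ are distinct. This proves (b).
\end{proof}

\section{Dimension count}\label{sec:count}

From here on we also assume (A1) and
\begin{equation}\label{delta}
\delta:=Q-r-\ell-q-1>0 .
\end{equation}
A statement holds for \emph{general} points of a complex vector space if it holds outside a proper algebraic subset. For $m\in V$ with no zero entry, put
\[
V/m=\{(v_j/m_j)_j:v\in V\}.
\]
This $r$-dimensional space contains $\one$. For $I\subset[Q]$, we write $\C^I\subset\C^Q$ for the vectors supported on $I$.

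\begin{lem}\label{lem:trans}
Let $E\subset\C^Q$ be a subspace containing $\one$. For general $m\in V$, either $E+V/m=\C^Q$ or $E\cap V/m=\C\one$.
\end{lem}

\begin{proof}
It suffices to find one $m$ with $\dim(E+V/m)\ge d:=\min(Q,\dim E+r-1)$. Choose a set $I$ of $r-1$ indices with $\dim(E+\C^I)=d$, and an index $i\notin I$.

By (A1), $V$ has a basis $\{v^j: j\in I\cup\{i\}\}$ that restricts to the standard basis on these $r$ coordinates. Again by (A1), $v^i$ has no zero outside $I$. Put $m_\epsilon=v^i+\epsilon\sum_{j\in I}v^j$. As $\epsilon\to0$, the vector $\epsilon v^j/m_\epsilon\in V/m_\epsilon$ tends to the $j$th unit vector, for each $j\in I$. By lower semicontinuity of rank, $m_\epsilon$ works for small $\epsilon\neq0$.
\end{proof}

We need the count both for the aperture and for the aperture with a small hole. Let $U\subset W$ be either empty or a closed disc whose diameter is less than the distance between any two distinct points of $T-T$. Put $W^\circ=W\setminus U$. By (S1), the differences $t_i-t_j$ with $i\ne j$ are distinct. Hence
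\begin{equation}\label{onemove}
\text{from any point, at most one move $(i,j)$ with $i\ne j$ leads into $U$.}
\end{equation}

Let $x$ be regular and $F=W^\circ\cap(x+\Lambda)$. Call $w\in F$ a \emph{border point} if $w+T-T\not\subset x+\Lambda$. The number $b(x)$ of border points satisfies $\av{b}=o(1)$.

For $A\subset F$, consider the bipartite graph whose vertex classes are the mask points $F\setminus A$ and the object points $F+T$, with $w$ joined to each $w+t_j$. Let $c(A)$ be its number of components.

\begin{lem}\label{lem:comp}
$c(A)\le(\ell+q+1)\#A+Q\,b(x)$.
\end{lem}

\begin{proof}
At most $Q\,b(x)$ components contain an object point $w+t_j$ with $w$ a border point. We discard these. If $\xi$ is an object point of any other component, then every point of $W^\circ$ through which $\xi$ is seen belongs to $F$.

First consider components consisting of one object point. Such a point is seen through some point of $A$, and only through points of $A\cup U$. By \eqref{onemove}, at most $\#A$ of them are seen through a point of $U$. Each of the others is seen only through $A$. By regularity, a small disc about it is seen only through the union of the discs of the same radius about the points of $A$. By \eqref{load}, there are at most $\ell\,\#A$ such points.

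Now let a component contain a mask point $w$. At least two moves $(1,j)$ with $j\in K$ are admissible at $w$, and by \eqref{onemove} one of them leads to $W^\circ$, hence to $F$. Continue in this way for as long as we remain in $F\setminus A$. No point is repeated, by (S1), so we eventually reach $A$. The component therefore contains an object point $w'+t_j$ with $w'\in A$ and $j\in K$. There are at most $q\,\#A$ such points.
\end{proof}

We regard $y\in\C^{F\times[Q]}$ as a family of vectors $y(w)\in\C^Q$. For $D\in(\C\setminus\{0\})^Q$ and $m\in V^F$ with no zero entry, define
\begin{gather*}
\cH_D(F)=\big\{y(w,j)=a(w)+u(w+t_j)/D_j:\ a\in\C^F,\ u\in\C^{F+T}\big\},\\
\cU(F)=\bigoplus_{w\in F}V/m(w),\qquad \cT(F)=\cH_\one(F)+\cU(F).
\end{gather*}
The space $\cT(F)$ consists of the first-order relative changes of the exit waves that can be produced by changing the object and the modes. When its dimension is averaged, $m$ is understood to be general.

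\begin{prop}\label{prop:count}
Let $\cG\subset\C^{F\times[Q]}$ be a subspace containing $\cH_D(F)$. For general $m\in V^F$ there is a set $A\subset F$ such that
\begin{itemize}
\item[(a)] every $y\in\cG\cap\cU(F)$ has $y(w)\in\C\one$ for all $w\in F\setminus A$;
\item[(b)] with $\Delta=\dim\cG|_{F\setminus A}-\dim\cH_D(F\setminus A)\ge0$, we have
\[
\dim\big(\cG+\cU(F)\big)\ \ge\ r\#F+\#(F+T)+\delta\#A+\Delta-Q\,b(x).
\]
\end{itemize}
\end{prop}

\begin{proof}
For $w\in F'\subset F$ put
\[
E(w,F')=\{y(w):\ y\in\cG,\ y(w')\in V/m(w')\text{ for all }w'\in F'\setminus\{w\}\}.
\]
This space contains $\one$ and does not depend on $m(w)$. By Lemma \ref{lem:trans} and Fubini's theorem, for almost every $m$ and all pairs $(w,F')$,
\[
E(w,F')+V/m(w)=\C^Q\qquad\text{or}\qquad E(w,F')\cap V/m(w)=\C\one .
\]
These are rank conditions, so the exceptional set is constructible. Being null, it lies in a proper algebraic subset.

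Start with $F'=F$. If some $w\in F'$ satisfies the first alternative, then $\cG|_{F'}+\cU(F')$ contains every vector supported at $w$. Delete $w$ from $F'$, which lowers the dimension of this space by exactly $Q$. Repeat for as long as possible, and let $A$ be the set of deleted points.

Every point of $F'=F\setminus A$ now satisfies the second alternative. So $\cG|_{F'}\cap\cU(F')=(\C\one)^{F'}$. This gives (a), and also
\[
\dim\big(\cG+\cU(F)\big)=Q\#A+(r-1)\#F'+\dim\cG|_{F'} .
\]
Finally, a solution $(a,u)$ of $a(w)+u(w+t_j)/D_j=0$ on $F'\times[Q]$ is determined by its value at one vertex of each component of the bipartite graph. Hence
\[
\dim\cH_D(F')\ge\#F'+\#(F+T)-c(A).
\]
Now (b) follows from Lemma \ref{lem:comp}.
\end{proof}

Call $(J,s)$ \emph{detected} if some function in $\cK_{J,s}$ has a nonzero increment around some loop of $\cZ$.

\begin{cor}\label{cor:gap}
\ 
\begin{itemize}
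\item[(a)] $\av{\dim\cT(F)}\ge r|W^\circ|+|W^\circ+T|-o(1)$.
\item[(b)] Let $U=\emptyset$. There is $\kappa\in(0,|W|]$, depending only on $W$, $T$ and $r$, such that for every detected $(J,s)$,
\[
\av{\dim\big(\cT(F)+\cK_{J,s}|_F\big)}\ \ge\ \Sigma+\kappa-o(1).
\]
\end{itemize}
\end{cor}

\begin{proof}
The set $F+T$ contains every point of $W^\circ+T$ that lies in $x+\bigcap_j(\Lambda+t_j)$. So (a) follows from \eqref{avg} and Proposition \ref{prop:count}(b) with $\cG=\cH_\one(F)$.

For (b), take $\cG=\cH_\one(F)+\cK_{J,s}|_F$. Let $z\in\cZ$ detect $(J,s)$. Suppose it has $n_z$ moves and is admissible on the open set $B_z$. Let $N(x)$ be the number of points of $B_z\cap(x+\Lambda)$ from which $z$ stays in $F$. Then $\av{N}=|B_z|-o(1)$. From at least $N-n_z\#A$ of these points, $z$ stays in $F\setminus A$.

The increments around these translated loops are linear functionals on $\cG|_{F\setminus A}$ that vanish on $\cH_\one(F\setminus A)$. On $1_J(j)v(w+s_j)$ they act by pairing $v$ with distinct translates of one nonzero finitely supported function. Such translates are linearly independent, as one sees from the lexicographically largest point of their supports. Therefore $\Delta\ge\max(0,N-n_z\#A)$, and
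\[
\delta\#A+\Delta\ge\min(1,\delta/n_z)\,N .
\]
Take $\kappa=\min_{z\in\cZ}\min(1,\delta/n_z)|B_z|$ and average.
\end{proof}

\section{Global uniqueness}\label{sec:global}

\begin{thm}\label{thm:main}
Let the scan be irregular, with a connected field of view and a hub of order $q$, and suppose that
\[
Q>r+\ell+q+1 .
\]
There is $\kappa>0$, depending only on $W$, $T$ and $r$, with the following property. Under {\rm(A1)--(A3)}, every estimate of size $\Sigma'<\Sigma+\kappa$ differs from the true masks, object and positions by the inherent ambiguities only.
\end{thm}

In particular, the conclusion holds for every estimate that has the true positions and at most $r$ modes. It also holds for every estimate with at most $r$ modes whose blocks stay in a region of area less than $|\Omega|+\kappa$.

The passage from the data to linear algebra uses a standard fact.

\begin{lem}\label{lem:ag}
Let $\Phi:\cP\to\C^n$ and $\Phi':\cP'\to\C^n$ be polynomial maps on complex vector spaces. Suppose that $\Phi(p)\in\Phi'(\cP')$ for a Zariski dense set of $p$. Then for general $p$ there is $p'$ with $\Phi'(p')=\Phi(p)$ and $\operatorname{range}d\Phi_p\subset\operatorname{range}d\Phi'_{p'}$.
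\end{lem}

\begin{proof}
Some irreducible component $Z$ of the variety $\{(p,p'):\Phi(p)=\Phi'(p')\}$ dominates $\cP$. By generic smoothness, over a general $p$ there is a smooth point $(p,p')$ of $Z$ at which the projection to $\cP$ is a submersion. Differentiate $\Phi(p)=\Phi'(p')$ along $Z$ at that point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\kappa$ from Corollary \ref{cor:gap}, and normalize the estimate as in Lemma \ref{lem:local}. Let $S=\{s_j\}$, let $\Gamma$ be generated by $T$ and $S$, and put $F=F_x=W\cap(x+\Lambda)$. Define polynomial maps into $\C^{F\times[Q]}$ by
\begin{align*}
\Phi(m,u)(w,j)&=m_j(w)\,u(w+t_j), &&(m,u)\in V^F\times\C^{F+T},\\
\Phi'(m',u')(w,j)&=m'_j(w)\,u'(w+s_j), &&(m',u')\in\cP':=(V')^F\times\C^{F+S}.
\end{align*}
Where $\Phi$ has no zero entry, the range of $d\Phi$, divided entrywise by $\Phi$, is $\cT(F)$. Since $F+S\subset\Omega'\cap(x+\Lambda+S)$, we have
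\begin{equation}\label{upper}
\av{\dim\cP'}\le\Sigma'+o(1).
\end{equation}

\textbf{Step 1: twin images.}
Suppose that the set $J$ in \eqref{local} is neither empty nor $[Q]$. Then $W=-W$. Evaluate \eqref{local} on $F+y$, for almost every small $y$. The left side lies in the image of $\Phi'$. The right side is a polynomial map applied to the values of the modes and their twins on $F+y$, of $f$ on $F+T+y$, and of $\tilde f$ on $F-T+y$. By (A3), these values run through a Zariski dense set as $y$ varies.

This polynomial map is the product of two maps in separate variables. One is the part of $\Phi$ with $j\notin J$. The other is the complex conjugate of the part with $j\in J$ of the map $\Phi$ for the set $-F_x=F_{-x}$. Lemma \ref{lem:ag} bounds its general rank:
\[
\dim 1_{J^c}\cT(F_x)+\dim 1_J\cT(F_{-x})\le\dim\cP'.
\]
After averaging over $x$, we may replace $F_{-x}$ by $F_x$. But $1_{J^c}\cT(F)\oplus1_J\cT(F)$ contains $\cT(F)+\cK_{J,0}|_F$, and $(J,0)$ is detected by Proposition \ref{prop:loops}(a). Corollary \ref{cor:gap}(b) and \eqref{upper} give $\Sigma'\ge\Sigma+\kappa$, a contradiction.

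So $J$ is empty or all of $[Q]$. Passing to the global twin if necessary, we may assume $J=\emptyset$.

\textbf{Step 2: positions.}
By \eqref{local} and (A3), Lemma \ref{lem:ag} now applies to $\Phi$ and $\Phi'$. At a general point $\Phi$ has no zero entry, so neither has the corresponding point $(m',u')$. Thus for general $m$ there is $m'\in(V')^F$, with no zero entry, such that
\begin{equation}\label{incl}
\cT(F)\subset\cT'(F):=\cK_{[Q],s}|_F+\bigoplus_{w\in F}V'/m'(w).
\end{equation}
Since $\dim\cT'(F)\le\dim\cP'$, Corollary \ref{cor:gap}(b) and \eqref{upper} show that $([Q],s)$ is not detected. By Proposition \ref{prop:loops}(b), either $s_j$ or $s_j-t_j$ is constant.

In the first case the $\psi_j$ span a space of dimension at most $r'$. They are linearly independent by (A3), so $\Sigma'=(Q+1)|W|$. This is impossible, since $\Sigma+\kappa\le(r+\ell+1)|W|$ by Lemma \ref{lem:load}. So after a translation $s_j=t_j$ for all $j$. Then $\Omega'=\Omega$, and $\kappa\le|W|$ gives $r'\le r$.

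\textbf{Step 3: the coefficients, on subsets of shots.}
For $w\in W$, let $I(w)$ be the set of $j$ such that $w+t_j$ lies in some block other than the $j$th. It is locally constant off the finitely many curves $\partial W+t_i-t_j$, $i\ne j$.

Take $w_0$ off these curves and put $I=I(w_0)$. Let $U$ be a small closed disc about $w_0$, as in Section \ref{sec:count}, that misses the curves. Applying \eqref{load} to $U$ gives $Q-\#I\le\ell$. Hence
\begin{equation}\label{big}
\#I\ge r+3 .
\end{equation}
Write $V|_I$ for the projection of $V$ to the coordinates in $I$. Call a set $I\subset[Q]$ \emph{good} if $\#I\ge r+1$ and $V'|_I=D\,V|_I$ for some invertible diagonal matrix $D$. We claim that $I=I(w_0)$ is good.

Put $F^\circ=F\setminus U$, and for $w\in F\cap U$ put $E_w=V'/m'(w)+\C^{I^c}$. If $w\in F\cap U$ and $j\notin I$, then $w+t_j$ lies in one block only, so the unit vector at $(w,j)$ belongs to $\cT'(F)$. By \eqref{incl}, $\cT'(F)$ therefore contains the space $E_w+V/m(w)$ supported at $w$. Its restriction to $F^\circ$ contains $\cT(F^\circ)$. Thus
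\[
\dim\cT'(F)\ge\dim\cT(F^\circ)+\sum_{w\in F\cap U}\dim\big(E_w+V/m(w)\big).
\]
On the other hand, every point of $F+T$ other than the singly covered points just mentioned lies in $W^\circ+T$. Counting generators and using $r'\le r$, we get
\[
\dim\cT'(F)\le r\#F^\circ+\#\big((W^\circ+T)\cap(x+\Lambda+T)\big)+\sum_{w\in F\cap U}\dim E_w .
\]

Suppose that $V/m(w)\not\subset E_w$ in every instance. Subtracting and averaging would give
\[
\av{\dim\cT(F^\circ)}+|U|\le r|W^\circ|+|W^\circ+T|+o(1),
\]
contrary to Corollary \ref{cor:gap}(a). So $V/m(w)\subset E_w$ in some instance. This means that $D\,V|_I\subset V'|_I$, where $D$ has the entries $m'_j(w)/m_j(w)$. Since $\dim V|_I=r\ge r'$, equality holds and $r'=r$. The claim is proved.

\textbf{Step 4: the coefficients, on all shots.}
A subset of a good set is good if it has at least $r+1$ elements. We next show that the union of two good sets $I_1,I_2$ with at least $r+1$ common elements is good.

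Let $D_1,D_2$ be their diagonal matrices. By (A1), the projection of $V$ to any $r+1$ common coordinates is a hyperplane whose equation has no zero coefficient. It is preserved by $D_1^{-1}D_2$, so this matrix is scalar on $I_1\cap I_2$. Rescale so that $D_1=D_2$ there. Each $v'\in V'$ equals $D_1v_1$ on $I_1$ and $D_2v_2$ on $I_2$, for some $v_1,v_2\in V$. These two vectors agree on $I_1\cap I_2$, so they are equal by (A1). As $\dim V'|_{I_1\cup I_2}=r$, the union is good.

We also need that only finitely many points lie on three of the curves $\partial W+t_i-t_j$. Two of these curves differ by a translation $v\in\Gamma_T\setminus\{0\}$, which is not parallel to a segment of $\partial W$. So their common points correspond to chords of $W$ that are parallel to $v$ and have length $|v|$. Chord length is a concave function of the offset. There are therefore at most two such chords, unless $|v|$ is the maximal length, in which case the two translates of $W$ are disjoint. An infinite triple intersection would give three disjoint open convex sets whose closures share a segment, which is impossible.

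Let $W_1$ be $W$ with these triple points removed. It is connected. For $w\in W_1$ and all nearby $w'$, we have $I(w)\subset I(w')$ and $\#\big(I(w')\setminus I(w)\big)\le2$. Taking $w'$ off the curves and using \eqref{big}, we see that $I(w)$ is good for every $w\in W_1$.

Let $I^*$ be a maximal good set containing one of these sets. The set $\{w\in W_1:I(w)\subset I^*\}$ is closed in $W_1$ by the inclusion just stated. It is open by that inclusion, the union property and maximality. So it is all of $W_1$. Every block overlaps another, so every index belongs to some $I(w)$ with $w\in W_1$. Hence $I^*=[Q]$. That is, $V'=DV$ for an invertible diagonal matrix $D$ with entries $D_j$.

\textbf{Step 5: the object and the masks.}
Put $h=f/g$, which is finite and nonzero a.e.\ on $\Omega$ by \eqref{local}. Then $\nu_j(w)=\mu_j(w)h(w+t_j)$. Since $\nu(w)\in DV$,
\[
y(w):=\big(h(w+t_j)/D_j\big)_j\ \in\ V/\mu(w)\qquad\text{for a.e. }w\in W.
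\]
Let $B$ be the set of $w\in W$ with $y(w)\notin\C\one$.

Apply Proposition \ref{prop:count} with $U=\emptyset$ and $\cG=\cH_D(F)$. Its exceptional algebraic set depends on $x$ only through the subset $F_x-x$ of $\Lambda$. By (A3), for almost every $x$ we may therefore take $m$ to be the true values $\mu|_F$. Since $\dim(\cG+\cU(F))\le r\#F+\#(F+T)$, part (b) gives $\#A\le Q\,b(x)/\delta$. Since $y|_F\in\cG\cap\cU(F)$, part (a) gives $B\cap(x+\Lambda)\subset A$. Averaging yields $|B|\le o(1)$, so $|B|=0$.

Thus $h$ satisfies the phase drift equation \eqref{drift}. By Proposition \ref{prop:drift}, $h$ is an exponential, and the estimate has the form \eqref{inherent}.
\end{proof}

\section{Perturbed raster, random and optimal scans}\label{sec:opt}

Extending the terminology of \cite{FC}, we call a scan \emph{complete for $r$ modes} if, under (A1)--(A3), every estimate of size at most $\Sigma$ differs from the truth by the inherent ambiguities only.

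\begin{ex}[Perturbed raster scan]
Let $W$ be a square of side $d$. Take a $\sqrt Q\times\sqrt Q$ raster with step $\tau<d/p$, where $p\ge2$ is an integer. Perturb each coordinate by less than $(d-p\tau)/2$, so that the scan is irregular.

Away from the rim of the field, every point lies in at least $p^2$ blocks. So an interior block is a hub of order $O(1)$, and Lemma \ref{lem:load} gives
\[
Q\tau^2/d^2-O(\sqrt Q)\le\ell\le Q/p^2+O(\sqrt Q).
\]
The scan is complete for $r\le(1-p^{-2})Q-O(\sqrt Q)$, and it is not complete for $r\ge(1-\tau^2/d^2)Q+O(\sqrt Q)$. With overlap just above $50\%$, the critical number of modes is about $3Q/4$.
\end{ex}

\begin{ex}[Random shots]
Let $t_1,t_2,\dots$ be independent, with a common density that is positive on a bounded connected open set $P$ and zero elsewhere. Almost surely every initial segment of the sequence is irregular, and every tail is dense in $P$. So the blocks of any tail cover $P+W$, and finitely many of them cover any given compact subset of $P+W$.

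It follows that for large $Q$ the field of view is connected and block $1$ is a hub whose order does not depend on $Q$. For compact $P'\subset P$, a fixed finite set of blocks covers $P'+\overline W$. Lemma \ref{lem:load} and the law of large numbers then give
\[
\limsup_{Q\to\infty}\ell/Q\le\Pr(t_1\notin P'),
\]
which can be made arbitrarily small. Hence, for each $\epsilon>0$, almost surely the scan is complete for all large $Q$ and all $r\le(1-\epsilon)Q$. In the present model, this gives a uniqueness guarantee for unknown random positions of the kind requested in \cite{Welker}.
\end{ex}

We now return to the question of \cite{FC}. Let $R$ be a compact connected region, and let $N$ be the least number of translates of $W$ that cover it. Let $Q_r$ be the least number of positions in a scan that covers $R$ and is complete for $r$ modes.

\begin{thm}\label{thm:opt}
For every bounded open convex aperture,
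\[
\max\Big(N,\ r+\frac{|R|}{|W|}\Big)\le Q_r\le N+r+18 .
\]
The lower bound holds even when the positions and the coefficients are known.
\end{thm}

\begin{proof}
The lower bound follows from Theorem \ref{thm:neg} and Lemma \ref{lem:load}.

For the upper bound, start with $N$ blocks covering $R$. By Levi's theorem \cite{Levi}, a compact planar convex body can be covered by four translates of its interior. So we can add eight blocks, each meeting the first block, that cover its closure twice. Then add $r+10$ more blocks whose closures lie in the union of these eight, for instance close to the first block.

All these properties survive a small perturbation, so we may assume that the scan is irregular. Its field of view is connected, it has a hub of order $8$, and $\ell\le N+8$ by Lemma \ref{lem:load}. Hence $Q=N+r+18>r+\ell+q+1$, and Theorem \ref{thm:main} applies.
\end{proof}

For a fixed mask, $N\le Q_1\le N+19$. For a square aperture of side $d$ and a square region of side $n\ge d$, we have $N\le(n/d+1)^2$, so that
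\[
Q_r=r+(n/d)^2+O(n/d).
\]

\section{Conclusion and discussion}\label{sec:con}

Up to the constant $q+1$, uniqueness is governed by the inequality $Q\ge r+\ell$. The object uses $\ell$ of the diffraction patterns, and each mode of the mask uses one more. Ignorance of the positions and of the linear relations among the masks costs no more than that constant. The singly covered invariant regions of \cite{FC} have $\ell=Q$, which leaves no room for even one mode.

Two practical points follow. First, substantial overlap is needed for uniqueness at only one place in the scan. Whatever benefit high overlap brings elsewhere concerns noise, computation or the number of modes that can be tolerated. Second, the size $r'|W|+|\Omega'|$ is a correct criterion for choosing among exact fits with different positions and different numbers of modes.

The theory has definite limits. The data are exact, and we give neither a stability estimate nor an algorithm. Scans near the threshold may well be badly conditioned. The range $r+\ell\le Q\le r+\ell+q+1$ is not decided. Genericity is meant in the sense of Baire, and (A3) excludes objects with empty or periodic regions. Some exclusion of this kind is unavoidable, since a shot taken through empty space does not reveal its position. Finally, on a pixel grid the unknown coefficients $c_{ja}$ are no longer negligible in the count, and the threshold should change when $r$ is comparable to the number of mask pixels.

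\appendix

\section{Proof of Proposition \ref{prop:gen}}\label{app}

\textbf{Determined waves are dense in $X$.}
We use the classical link between phase retrieval and the factorization of entire functions \cite{BN}. We also use the following form of Hayes' irreducibility theorem \cite{Hayes}, proved in \cite{unique}. If the support of a finite array is not contained in a line, and its entries are multiplied by independent continuously distributed phases, then its $z$-transform is almost surely irreducible up to a monomial.

Let $B$ be the centered tensor-product B-spline of order $k+2$. For $\psi\in C_c^\infty(W)$, the splines $\sum_{n\in\Z^2}\psi(\epsilon n)B(x/\epsilon-n)$ converge to $\psi$ in $C^k$ as $\epsilon\to0$. They are supported in $W$ for small $\epsilon$.

Enlarge the finite index set by a few adjacent points, so that it is not collinear and its lowest row and leftmost column each contain at least two points. After an arbitrarily small change of the coefficients, their generating function is a monomial times an irreducible polynomial $P(z_1,z_2)$, where $P(z_1,0)$ and $P(0,z_2)$ each have a simple nonzero root. We show that such a spline is determined.

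After rescaling and translating, its Laplace transform is
\[
F(\zeta)=P(e^{\zeta_1},e^{\zeta_2})\prod_{i=1,2}\Big(\frac{\sinh(\zeta_i/2)}{\zeta_i/2}\Big)^{k+2}.
\]
The smooth part of the curve $\{P=0\}$ in $(\C\setminus\{0\})^2$ is connected. Near the two simple roots it contains loops with winding numbers $(0,1)$ and $(1,0)$. So its preimage under the exponential map is connected. The divisor $Z$ of $P(e^{\zeta_1},e^{\zeta_2})$ is therefore irreducible and of multiplicity one.

Write $F^*(\zeta)=\overline{F(-\bar\zeta)}$ for the transform of the twin, and use the same symbol for the induced map on divisors. The remaining zeros of $F$ lie on the lines $\zeta_i\in2\pi\im\Z\setminus\{0\}$, each of which is invariant under $*$.

Let $G$ be the transform of a compactly supported $L^2$ function with the same Fourier modulus. Then $GG^*=FF^*$. So $G$ vanishes to the same order as $F$ on each of those lines, and the rest of its divisor is $Z$ or $Z^*$. Replacing $G$ by $G^*$ if necessary, we find that $G/F$ is entire and zero-free. By Hadamard's theorem, applied on complex lines, it is the exponential of an affine function. It is unimodular on $\im\R^2$, so it equals $e^{\im\theta+b\cdot\zeta}$ with $\theta$ and $b$ real. The spline is therefore determined.

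\textbf{Assumption (A2).}
For an integer $N\ge1$, let $X_N$ be the set of $\psi\in X$ for which some $\varphi\in L^2$ is supported in the closed disc of radius $N$ about the origin, satisfies $|\hat\varphi|=|\hat\psi|$, and has $L^2$ distance at least $1/N$ from all trivial associates of $\psi$.

The set $X_N$ is closed. Indeed, let $\psi_n\to\psi$, with witnesses $\varphi_n$. A subsequence of the $\varphi_n$ converges weakly to some $\varphi$. The Fourier transforms converge pointwise, so $|\hat\varphi|=|\hat\psi|$. The norms then converge, so the convergence is strong, and $\varphi$ is a witness for $\psi$.

By the density just proved, $X_N$ is nowhere dense. The trivial associates of any $\psi$ form a closed subset of $L^2$, so every $\psi$ outside $\bigcup_NX_N$ is determined.

The map $(\phi_1,\dots,\phi_r,f)\mapsto\psi_j$ from $X^r\times Y$ to $X$ is continuous. It is also open, because for each fixed $f$ it is a bounded linear surjection. So the preimage of the set of determined waves is residual for each $j$.

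\textbf{Assumption (A3).}
Fix the number $n$ of terms, the entries of the list that they use, and an integer $N$. Restrict to polynomials of degree at most $N$ with coefficient vector of norm one. Restrict to shifts with $|a_i|\le N$ that differ by at least $1/N$ for repeated entries. These parameters range over a compact set. Let $\mathcal E\subset X^r\times Y$ consist of the tuples for which, for some such parameters, the relation in (A3) vanishes on a set of area at least $1/N$. Countably many sets $\mathcal E$ exhaust the failures of (A3).

Each $\mathcal E$ is closed. Along a convergent sequence of tuples and parameters, the shifted functions and the indicators of their domains converge a.e.\ on a subsequence. By Fatou's lemma, the area of the zero set is upper semicontinuous.

It remains to approximate an arbitrary tuple by one outside $\mathcal E$. We may assume $\phi_a\in C_c^\infty(W)$. Choose $\chi\in C_c^\infty(W)$ equal to $1$ on the supports of the modes and outside a subset of $W$ of area less than $1/(nN)$. Put
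\[
v_a(x)=p_a(x)+\epsilon\log(M+x_1+\im\,a\,x_2),\qquad a=1,\dots,r+1,
\]
where the polynomials $p_1,\dots,p_{r+1}$ approximate $\phi_1,\dots,\phi_r,f$ in $C^k$, the constant $M$ is large, and $\epsilon>0$ is small. The tuple $(\chi v_1,\dots,\chi v_r,v_{r+1})$ is as close to the given one as we wish.

Suppose it belongs to $\mathcal E$. Then the polynomial relation holds on a set of positive area on which all the cutoffs equal $1$. So it is an identity among translates of the real-analytic functions $v_a$ and $\tilde v_a$.

Each of these $n$ translates continues analytically to $\C^2$, with a logarithmic branch along one complex line of the form $x_1\pm\im ax_2=\text{const}$. The $n$ lines are distinct. Continuation around one of them adds $\pm2\pi\im\epsilon$ to one function and leaves the others unchanged. The polynomial therefore vanishes on a translate of $(2\pi\im\epsilon\Z)^n$, so it is zero. This is a contradiction. Hence $\mathcal E$ is nowhere dense. \qed

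\begin{thebibliography}{99}

\bibitem{BN} R. Barakat and G. Newsam, Necessary conditions for a unique solution to two-dimensional phase recovery, \emph{J. Math. Phys.} \textbf{25} (1984), 3190--3193.

\bibitem{BCE} T. Bendory, C.-Y. Cheng and D. Edidin, Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform, arXiv:2112.02836.

\bibitem{BEE} T. Bendory, D. Edidin and Y. C. Eldar, Blind phaseless short-time Fourier transform recovery, \emph{IEEE Trans. Inform. Theory} \textbf{66} (2020), 3232--3241.

\bibitem{DM} J. Dodziuk and V. Mathai, Approximating $L^2$ invariants of amenable covering spaces: a combinatorial approach, \emph{J. Funct. Anal.} \textbf{154} (1998), 359--378.

\bibitem{unique} A. Fannjiang, Absolute uniqueness of phase retrieval with random illumination, \emph{Inverse Problems} \textbf{28} (2012), 075008.

\bibitem{raster} A. Fannjiang, Raster grid pathology and the cure, \emph{Multiscale Model. Simul.} \textbf{17} (2019), 973--995.

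\bibitem{FC} A. Fannjiang and P. Chen, Blind ptychography: uniqueness and ambiguities, \emph{Inverse Problems} \textbf{36} (2020), 045005.

\bibitem{GF} M. Guizar-Sicairos and J. R. Fienup, Phase retrieval with transverse translation diversity: a nonlinear optimization approach, \emph{Opt. Express} \textbf{16} (2008), 7264--7278.

\bibitem{Hayes} M. H. Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, \emph{IEEE Trans. Acoust. Speech Signal Process.} \textbf{30} (1982), 140--154.

\bibitem{Levi} F. W. Levi, \"Uberdeckung eines Eibereiches durch Parallelverschiebung seines offenen Kerns, \emph{Arch. Math.} \textbf{6} (1955), 369--370.

\bibitem{Levitt} G. Levitt, On the cost of generating an equivalence relation, \emph{Ergodic Theory Dynam. Systems} \textbf{15} (1995), 1173--1181.

\bibitem{LLB} Y. Li, K. Lee and Y. Bresler, Identifiability in bilinear inverse problems with applications to subspace or sparsity-constrained blind gain and phase calibration, \emph{IEEE Trans. Inform. Theory} \textbf{63} (2017), 822--842.

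\bibitem{Liu} T. Liu, B. Wang, J. Zhao, M. Kahnt and F. Zhang, Scanning diffraction imaging without stable illumination and scan position information, arXiv:2311.08415.

\bibitem{Lovasz} L. Lov\'asz, Flats in matroids and geometric graphs, in \emph{Combinatorial Surveys}, Academic Press, 1977, 45--86.

\bibitem{anneal} A. M. Maiden, M. J. Humphry, M. C. Sarahan, B. Kraus and J. M. Rodenburg, An annealing algorithm to correct positioning errors in ptychography, \emph{Ultramicroscopy} \textbf{120} (2012), 64--72.

\bibitem{ePIE} A. M. Maiden and J. M. Rodenburg, An improved ptychographical phase retrieval algorithm for diffractive imaging, \emph{Ultramicroscopy} \textbf{109} (2009), 1256--1262.

\bibitem{OPR} M. Odstr\v{c}il, P. Baksh, S. A. Boden, R. Card, J. E. Chad, J. G. Frey and W. S. Brocklesby, Ptychographic coherent diffractive imaging with orthogonal probe relaxation, \emph{Opt. Express} \textbf{24} (2016), 8360--8369.

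\bibitem{SC} A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, \emph{SIAM J. Matrix Anal. Appl.} \textbf{31} (2010), 1621--1641.

\bibitem{Thibault} P. Thibault, M. Dierolf, O. Bunk, A. Menzel and F. Pfeiffer, Probe retrieval in ptychographic coherent diffractive imaging, \emph{Ultramicroscopy} \textbf{109} (2009), 338--343.

\bibitem{mixed} P. Thibault and A. Menzel, Reconstructing state mixtures from diffraction measurements, \emph{Nature} \textbf{494} (2013), 68--71.

\bibitem{Welker} S. Welker, L. Kuger, T. Roith, B. Feng, M. Burger, T. Gerkmann and H. Chapman, Position-blind ptychography: viability of image reconstruction via data-driven variational inference, arXiv:2509.25269.

\end{thebibliography}

\end{document}
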